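\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\spn}{\mathrm{span}}

\title{Optimal group-bounds: the exact price of assumption-free confidence intervals in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meinshausen's group-bound is a lower confidence bound for the $\ell_1$-sparsest regression vector that needs no assumption on the design or the signal. We ask how large an effect must be before any procedure with this guarantee can detect it, when the noise level $\sigma$ is unknown. For a Gaussian design with $p=n^{K+o(1)}$ variables and $K\ge 9$, the threshold for a coefficient is exactly
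\[ \frac{\sigma}{2}\,\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^{1/2}. \]
It is $\sigma/2$ if $\log n\ll\log p\ll n$. Below the threshold, no valid test has asymptotic power above its level. Above it, a new group-bound with finite-sample coverage for every design has power tending to one, and this part holds for all $K>1$. The same constant determines the best possible bound for groups of correlated variables. The original construction loses a factor of at least $1+\sqrt3$ for $K\ge9$, even if it is given $\sigma$, and a linear programming version of the new bound already improves on it.
\end{abstract}

\section{Introduction}

A linear model with more variables than observations does not identify its coefficients. One remedy is to assume sparsity. Another is to define the target as the representation of the mean with the smallest $\ell_1$-norm, which is the Basis Pursuit solution of \citet{chen}. \citet{meinshausen} showed that the second remedy permits confidence statements without any condition on the design.

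Throughout, $X\in\RR^{n\times p}$ is a non-zero matrix with columns $X_j$, and
\begin{equation}\label{model} Y=X\beta^*+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2\Id),\end{equation}
with unknown $\sigma>0$. We write $\|\cdot\|$ for the Euclidean and the operator norm. A vector $\beta$ is called \emph{minimal} if $\|\beta\|_1\le\|\beta'\|_1$ whenever $X\beta'=X\beta$, and \emph{strictly minimal} if equality forces $\beta'=\beta$. A statistic $T_G$ is a \emph{valid} bound for the group $G\subseteq\{1,\ldots,p\}$ if $\PP(T_G\le\|\beta^*_G\|_1)\ge1-\alpha$ for every fixed design, every minimal $\beta^*$ and every $\sigma$. The question of this paper is how large a valid bound can be when the signal happens to be sparse and the design happens to be benign.

Most work on inference in~(\ref{model}) asks for less than validity in this sense. The de-biased Lasso \citep{zhang,vdg,javanmard} detects coefficients of order $\sigma/\sqrt n$ under sparsity and design conditions. \citet{buhlmann} apply it to the Basis Pursuit target under such conditions. Intervals for arbitrary fixed designs are available if one is given a bound on a norm of the nuisance coefficients \citep{armstrong} or on the sparsity \citep{juditsky}. Dense coefficients can be handled if coverage is averaged over a suitable random design \citep{bradic}.

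On the negative side, \citet{nickl} and \citet{caiguo} established limits to adaptation. The closest result to ours is that of \citet{caiguo}. For a Gaussian design with unknown covariance, an interval for one coefficient that covers under sparsity $k$ has expected length at least of order $k\log(p)/n$, even at much sparser signals. Here $k$ is at most a small multiple of $\min\{p^{\gamma},n/\log p\}$ with $\gamma<1/2$. Taking $k$ of order $n/\log p$ indicates that the loss of a valid bound does not vanish with $n$. It does not tell us the size of the loss or whether a valid bound can attain it.

We obtain the following results.
\begin{enumerate}
\item[(a)] A new group-bound is valid simultaneously for all groups. If the irrelevant variables are Gaussian and $\log n/\log p\to\vartheta<1$, it detects every group whose effect exceeds $t_+$ noise standard deviations, where
\begin{equation}\label{tplus} t_+\;:=\;\frac12\Big(\frac{1-\sqrt\vartheta}{1+\sqrt\vartheta}\Big)^{1/2}.\end{equation}
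\item[(b)] For $\vartheta\le1/9$, no valid bound has a smaller constant. This remains true if validity is required only on typical Gaussian designs.
\item[(c)] A relaxation that needs only linear programming has constant at most $1$. For $\vartheta\le 1/9$, the construction of \citet{meinshausen} has a constant larger than $1$.
\end{enumerate}
Section~\ref{sec:ci} gives the construction and proves coverage. Section~\ref{sec:acc} states the results on accuracy, Section~\ref{sec:num} tabulates the constants, and Section~\ref{sec:disc} lists what remains open.

\section{Confidence intervals for groups of variables}\label{sec:ci}

The original group-bound minimises $\|\beta_G\|_1$ over the minimal vectors $\beta$ for which $X\beta-Y$ lies in a region $N_\alpha$ with $\PP(-\eps\in N_\alpha)\ge1-\alpha$. We keep this principle and let the region depend on the candidate $\beta$. Write $R=Y-X\beta$ for the residual of a candidate. Put $\alpha'=\alpha/5$ and $z=\sqrt{2\log(2/\alpha')}$, and let $\bar\sigma^2$ be $\|Y\|^2$ divided by the $\alpha'$-quantile of the $\chi^2_n$-distribution.

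\subsection{Linear constraints}
Let $\hat\beta$ be a minimal vector for which $X\hat\beta$ is the projection of $Y$ on the column space of $X$. Let $\varphi_X$ be the smallest non-zero singular value of $X$. We require
\begin{align}
|X_j^TR|&\le\bar\sigma\,\|X_j\|\sqrt{2\log(2p/\alpha')}\quad\mbox{for all } j,\tag{C1}\label{C1}\\
\|\beta\|_1&\le\|\hat\beta\|_1+\bar\sigma z\sqrt p/\varphi_X .\tag{C2}\label{C2}
\end{align}
The first is the constraint of the Dantzig selector \citep{candes}. The second uses the fact that adding noise is unlikely to reduce the Basis Pursuit norm by much. Let $\bar{\mathcal C}$ be the polytope defined by~(\ref{C1}) and~(\ref{C2}).

\subsection{Constraints that depend on the candidate}
Noise is nearly orthogonal to the signal, so we also require that
\begin{equation}\beta\mbox{ is minimal}\quad\mbox{and}\quad|R^TX\beta|\le\bar\sigma z\|X\beta\|.\tag{C3}\label{C3}\end{equation}
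Constraint~(\ref{C1}) says that the residual is not too strongly correlated with any column. The last constraint says that it is not too weakly correlated with certain large sets of columns. For $1\le d\le p$, let $\mathcal H_d(\beta)$ be the family of all sets
\[ H=\big\{(j,\varsigma): j\notin B,\ \varsigma\in\{-1,1\},\ \varsigma X_j^Tw>1\big\},\qquad |B|=d,\quad w\in\spn(X_B,X\beta).\]
For $i\le|H|$, let $f_{H,i}(y)$ be the $i$-th largest of the numbers $\varsigma X_j^Ty$ with $(j,\varsigma)\in H$. Let $q_{d,H,i}$ be the lower quantile of $f_{H,i}(\theta)$ at level $\alpha'/(p^2|\mathcal H_d(\beta)|)$, for $\theta$ uniform on the unit sphere. We require
\begin{equation} f_{H,i}(R)\ge q_{d,H,i}\,\|R\|\qquad\mbox{for all } d,\ H\in\mathcal H_d(\beta),\ i\le|H|.\tag{C4}\label{C4}\end{equation}

\subsection{Summary of the procedure}
Let $\mathcal C\subseteq\bar{\mathcal C}$ be the set of vectors that satisfy all four constraints. With $\inf\emptyset=\infty$, define
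\[ T_G:=\inf_{\beta\in\mathcal C}\|\beta_G\|_1,\qquad \bar T_G:=\inf_{\beta\in\bar{\mathcal C}}\|\beta_G\|_1 .\]
Both are monotone in $G$ and have no tuning parameter. Once $\hat\beta$ is known, $\bar T_G$ is the value of one linear program.

\begin{theorem}\label{th:cover}
For every design, every minimal $\beta^*$ and every $\sigma>0$,
\[ \PP\Big(\forall G\subseteq\{1,\ldots,p\}:\ \bar T_G\le T_G\le\|\beta^*_G\|_1\Big)\ge1-\alpha.\]
\end{theorem}

\emph{Proof:} We show that $\beta^*\in\mathcal C$ outside five events of probability at most $\alpha'$ each. The first is $\{\bar\sigma<\sigma\}$, as $\|Y\|^2/\sigma^2$ is stochastically at least as large as $\chi^2_n$. It then suffices to check the constraints with $\sigma$ in place of $\bar\sigma$, and with $R=\eps$.

Gaussian tail bounds give~(\ref{C1}) and~(\ref{C3}). A union bound gives~(\ref{C4}), since $|H|\le p$ and $\eps/\|\eps\|$ is uniform on the sphere. For~(\ref{C2}), linear programming duality provides a non-random $u$ in the column space of $X$ with $\|X^Tu\|_\infty\le1$ and $u^TX\beta^*=\|\beta^*\|_1$. Then $\|u\|\le\sqrt p/\varphi_X$ and
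\[ \|\beta^*\|_1=u^TX\hat\beta-u^T\eps\le\|\hat\beta\|_1+|u^T\eps| .\]
The last term exceeds $\sigma z\|u\|$ with probability at most $\alpha'$. \hfill$\square$

\section{Estimation accuracy}\label{sec:acc}

\subsection{Assumptions}
The following assumptions describe the data on which the bounds are compared. Coverage does not depend on them. The level $\alpha$ is fixed, $n\to\infty$, and all other objects may vary with $n$.
\begin{enumerate}
\item[(A~I)] We have $\log n/\log p\to\vartheta\in[0,1)$. There is a set $A$ of size $p^{o(1)}$ that contains the non-empty group $G$ and the support of $\beta^*$. The columns outside $A$ are independent $\mathcal N(0,\Id)$ vectors, independent of $\eps$.
\item[(A~II)] The matrix $X_A$ and the vector $\beta^*$ are non-random. The columns of $X_A$ and the vector $X\beta^*/\sigma$ have norm $O(\sqrt n)$. The smallest eigenvalue $\varphi_A^2$ of $X_A^TX_A$ satisfies $|A|\log p=o(\varphi_A^2)$.
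\end{enumerate}
The procedures do not know $A$. Correlations within $A$ may tend to one. If the whole design is standard Gaussian and $|A|\log p=o(n)$, the conditions on $X_A$ hold with probability tending to one, and we can condition on $X_A$. Under the two assumptions, $\beta^*$ is strictly minimal with probability tending to one (Lemma~\ref{lem:cert}).

Accuracy is measured against the benchmark
\[ \Lambda_G(t):=\min\big\{\|b_G\|_1:\ b\in\RR^A,\ \|X_A(b-\beta^*_A)\|\le t\sigma\sqrt n\big\}.\]
For a single variable in a standard Gaussian design, $\Lambda_{\{j\}}(t)=(|\beta^*_j|-(t+o(1))\sigma)_+$. In general $\Lambda_G(t)>0$ exactly when $t$ is smaller than the \emph{effect} of the group,
\[ \mathrm{dist}\big(X_G\beta^*_G,\ \spn(X_{A\setminus G})\big)\big/(\sigma\sqrt n).\]

\subsection{The optimal constant}
\begin{theorem}\label{th:upper}
Assume (A~I) and (A~II). Then
\[ \PP\big(T_G\ge\Lambda_G(t)\big)\to1\ \mbox{ for every } t>t_+,\qquad \PP\big(\bar T_G\ge\Lambda_G(t)\big)\to1\ \mbox{ for every } t>1.\]
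\end{theorem}

For the converse, set $t_-:=t_+$ if $\vartheta\le1/9$, and $t_-:=\sqrt2-(1-\vartheta)^{-1/2}$ if $1/9<\vartheta<1/2$.

\begin{theorem}\label{th:lower}
Assume (A~I) and (A~II) with $\vartheta<1/2$. Let $\mathcal D_n$ be a set of designs with $\PP(X\in\mathcal D_n)\to1$. Let $\tilde T_G$ be a possibly randomised lower bound with coverage at least $1-\alpha$ for each fixed design in $\mathcal D_n$, each strictly minimal coefficient vector and each noise level in $[\sigma/\sqrt2,\sigma]$. Then
\[ \limsup_{n\to\infty}\PP\big(\tilde T_G>\Lambda_G(t)\big)\le\alpha\qquad\mbox{for every } 0\le t<t_-.\]
\end{theorem}

Both theorems are proved in the Appendix. For $\vartheta\le1/9$ they give a sharp transition. If the effect of $G$ converges to a number above $t_+$, then $T_G>0$ with probability tending to one. If it converges to a number below $t_+$, every valid test of $\beta^*_G=0$ has asymptotic power at most $\alpha$. This applies even to tests that are told $A$ and are tailored to the true $\beta^*$.

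The constant $1/2$ for $\vartheta=0$ has a short informal explanation. Measure lengths in units of $\sigma\sqrt n$. A rival vector uses columns outside $A$ to imitate a part of the signal of length $x$. In doing so it creates a component of some length $\tau$ orthogonal to $X_A$. By~(\ref{C3}), this component has projection $\tau^2$ on the direction of $\eps$. Minimality bounds the $\ell_1$-norm that the rival can spend by the cost of a vector of length $\tau$, and that budget reaches no further than $\tau$ in any given plane. Hence $x^2+\tau^4\le\tau^2$, or $x\le1/2$. For $\vartheta>0$, the rival uses so many columns that its own noise should make some of them stand out. Constraint~(\ref{C4}) turns this into the smaller constant~(\ref{tplus}).

\subsection{The original group-bound}
Let $N_\alpha$ be a convex set that contains the origin, is independent of the data, has a rotationally invariant distribution, and satisfies $\PP(-\eps\in N_\alpha)\ge1-\alpha$. It may depend on the true $\sigma$. Euclidean balls are examples, and so are the random polytopes of \citet{meinshausen} with a fixed scale. Let $T^\circ_G$ be the infimum of $\|\beta_G\|_1$ over minimal $\beta$ with $X\beta-Y\in N_\alpha$. A convex relaxation can only make this bound smaller.

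\begin{theorem}\label{th:orig}
Assume (A~I) and (A~II) with $\vartheta\le1/9$, and let $t_\circ:=\{1+(3+2\sqrt\vartheta)^{1/2}\}\,t_+$, which is larger than $1$. Then $\limsup\PP(T_G^\circ>\Lambda_G(t))\le\alpha$ for every $0\le t<t_\circ$.
\end{theorem}

Theorem~2 of \citet{meinshausen} states an error bound that scales as $\sigma/\sqrt n$. It concerns a known noise level and linearly projected data, where coverage requires that the projection preserve the Basis Pursuit solution. It therefore does not conflict with Theorems~\ref{th:lower} and~\ref{th:orig}.

\section{Numerical values}\label{sec:num}
Table~\ref{tab} evaluates the constants for $p=n^K$, so that $\vartheta=1/K$. The upper and lower constants stay close well beyond the range in which they coincide. All entries are limits, and we make no claim about how well they describe small samples.

\begin{table}[h]
\begin{center}
\caption{\label{tab}Detection thresholds in units of $\sigma$.}
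\begin{tabular}{lccccccc}\hline
$K=$ & 3 & 4 & 6 & 9 & 16 & 100 & $\infty$\\ \hline
attained by $T_G$ ($t_+$) & .259 & .289 & .324 & .354 & .387 & .452 & .500\\
needed by every valid bound ($t_-$) & .189 & .260 & .319 & .354 & .387 & .452 & .500\\
needed by $T_G^\circ$ ($t_\circ$) & & & & 1.031 & 1.112 & 1.261 & 1.366
\end{tabular}
\end{center}
\end{table}

\section{Discussion}\label{sec:disc}
With an unknown noise level, assumption-free inference on the Basis Pursuit target costs a fixed fraction of $\sigma$, and we have found this fraction for $p\ge n^9$. The cost is not caused by unusual designs. It is present on typical Gaussian designs, and the vectors that cannot be excluded have only $O(n/\log p)$ non-zero entries.

Two questions remain. For $\vartheta>1/9$ our constants do not match, and for $\vartheta\ge1/2$ we have only the upper bound. Also, we know no efficient algorithm for $T_G$. The best constant attainable in polynomial time is at most $1$, and we do not know whether it equals the statistical one.

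\section{Appendix}
By rescaling we take $\sigma=1$. Put
\[ L=\sqrt{2\log p},\qquad r=\sqrt{1-\vartheta},\qquad s=\sqrt\vartheta .\]
We write ``whp'' for ``with probability tending to one'' and $C$ for constants. Let $P$ be the projection on $\spn(X_A)$ and $Q=\Id-P$. Assumption (A~II) gives $|A|L^2=o(n)$ and, for all $b$ and $y$,
\begin{equation}\label{eq:A} L\|b\|_1\le o(1)\|X_Ab\|,\qquad L\|Py\|\le o(1)\|X_A^Ty\|_\infty .\end{equation}
We use two published facts about a standard Gaussian $N\times d$ matrix $M$.
\begin{itemize}
\item[(F1)] If $d\le N$, all singular values of $M$ are within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem~II.13]{davidson}.
\item[(F2)] With probability at least $1-Ce^{-N/C}$, we have $\|M\gamma\|\ge\frac14\sqrt N\|\gamma\|-9\sqrt{\log d}\,\|\gamma\|_1$ for all $\gamma$ \citep[Theorem~1]{raskutti}.
\end{itemize}

\subsection{Additional Lemmas}
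The first lemma collects standard estimates. Part~(i) is a version of the inradius bound of \citet{gluskin}, which is known in compressed sensing as the quotient property \citep{wojtaszczyk}.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a standard Gaussian $n\times p'$ matrix with $p/2\le p'\le p$. Let the orthogonal projection $Q'$, of rank at least $n/2$, and the unit vector $w$ be independent of $\Gamma$. Then whp:
\begin{itemize}
\item[(i)] every $y\in\RR^n$ equals $\Gamma\gamma$ for some $\gamma$ with $L\|\gamma\|_1\le(1/r+o(1))\|y\|$;
\item[(ii)] $\|\Gamma\gamma\|+\sqrt n\|\gamma\|\le C(\|Q'\Gamma\gamma\|+L\|\gamma\|_1)$ for all $\gamma$;
\item[(iii)] $|w^T\Gamma\gamma|\le(r+o(1))L\|\gamma\|_1+o(\sqrt n)\|\gamma\|$ for all $\gamma$.
\end{itemize}
\end{lemma}

\emph{Proof:} (i) Fix $r'\in(0,r)$. For a unit vector $u$, we have $\PP(\|\Gamma^Tu\|_\infty\le r'L)\le\exp(-p^{1-r'^2+o(1)})$, and $1-r'^2>\vartheta$. The sphere has a $1/n$-net with at most $(3n)^n=\exp(p^{\vartheta+o(1)})$ points, and whp all columns have norm at most $2\sqrt n$. Hence whp $\|\Gamma^Tu\|_\infty\ge r'L-o(1)$ for all unit vectors $u$. Let $r'\uparrow r$ slowly and use duality.

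(ii) The bound on $\sqrt n\|\gamma\|$ is (F2). By (F1) and a union bound, whp all submatrices with $\lceil n/L^2\rceil$ columns have norm at most $C\sqrt n$. Sorting $\gamma$ by magnitude and cutting it into blocks of this size gives $\|\Gamma\gamma\|\le C(\sqrt n\|\gamma\|+L\|\gamma\|_1)$.

(iii) For fixed $r'>r$, the sum $\sum_j(|\Gamma_j^Tw|-r'L)_+^2$ has expectation at most $p^{1-r'^2}=o(n)$. Apply Markov's inequality and the Cauchy--Schwarz inequality, and let $r'\downarrow r$ slowly. \hfill$\square$

\begin{lemma}\label{lem:cert}
Let $|B|=o(n)$, and let the columns outside $B$ be independent standard Gaussian vectors, independent of $X_B$. Let $u$ be a function of $X_B$. Suppose that whp $X_B$ has full column rank and $L\|u\|\le1/\rho+o(1)$, for a constant $\rho>r$. Then whp every $\beta$ supported in $B$ with $\sign(\beta_B)=X_B^Tu$ is strictly minimal.
\end{lemma}

\emph{Proof:} Let $J=B^c$ and $X\Delta=0$ with $\Delta\ne0$. Then $\Delta_J\neq0$. Lemma~\ref{lem:gauss}(ii), with $Q'$ the projection orthogonal to $X_B$, gives $\sqrt n\|\Delta_J\|\le CL\|\Delta_J\|_1$. By Lemma~\ref{lem:gauss}(iii),
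\[ \|\beta+\Delta\|_1-\|\beta\|_1\ge\|\Delta_J\|_1+u^TX_B\Delta_B=\|\Delta_J\|_1-u^TX_J\Delta_J\ge(1-r/\rho-o(1))\|\Delta_J\|_1>0.\quad\square\]

For $b\in\RR^A$, let $u_b\in\spn(X_A)$ solve $X_A^Tu_b=\sign(b)$. By~(\ref{eq:A}), $\|u_b\|=o(1/L)$. Taking $B=A$ and $b=\beta_A^*$ shows that $\beta^*$ is strictly minimal whp.

\begin{lemma}\label{lem:cap}
Let $\vartheta>0$. Fix $\zeta,\iota>0$ with $\iota<\vartheta-\zeta^2$, and put $i=\lceil p^\iota\rceil$ and $k_0=\lceil n/L^4\rceil$. Then whp $q_{|A|,H,i}\ge(\zeta-o(1))L$, uniformly over all $\beta$ and all $H\in\mathcal H_{|A|}(\beta)$ that contain at least $k_0$ signed indices outside $A$.
\end{lemma}

\emph{Proof:} Half-spaces in $\RR^{d+1}$ have VC-dimension $d+2$, so Sauer's lemma gives $|\mathcal H_d(\beta)|\le p^d(2p+1)^{d+2}$. For $d=|A|$, the level of the quantile is thus at least $\exp(-p^{o(1)})$. It suffices to bound $f_{H,i}(\theta)$ from below, given $X$, outside an event of probability $\exp(-p^{1/C})$.

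By (F1) and a union bound, there is $\delta_n\to0$ such that whp every $k_0$ columns outside $A$ have a Gram matrix within $\delta_nn$ of $n\Id$. Let $M$ consist of $k_0$ such signed columns from $H$. Write $\theta=Z/\|Z\|$ with $Z$ standard Gaussian. Then $M^TZ/\sqrt n$ has the law of $\sqrt{1-\delta_n}\,g+g'$, where $g$ is standard Gaussian and $g'$ is an independent centred Gaussian vector with covariance at most $2\delta_n\Id$.

Outside an event of probability $e^{-k_0/C}$ we have $\|g'\|^2\le4\delta_nk_0$, so that $g'_j\ge-1$ for at least $k_0/2$ indices. The number of these with $g_j\ge\zeta L$ is binomial with mean $p^{\vartheta-\zeta^2+o(1)}$. By Chernoff's bound it is at least $i$ outside an event of probability $\exp(-p^{\iota})$. Finally, $\PP(\|Z\|>\sqrt n+n^{1/4})\le e^{-\sqrt n/2}$. \hfill$\square$

\medskip
The next lemma is the core of the lower bounds. It hides a face of the polytope $\mathrm{conv}\{\pm X_j\}$ in a Gaussian design. Correlating a random set of columns with both the tested variable and the noise is an idea from \citet{caiguo}. The truncated second moment method comes from sparse mixture detection \citep{ingster,caijengjin,itv}. To reach the sharp constant we also flatten the planted columns in two directions, one of which depends on the columns themselves.

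\begin{lemma}\label{lem:plant}
Let $\vartheta<1/2$ and $0\le t_n\le t<t_-$, and let $v\in\spn(X_A)$ be a non-random unit vector. Put $\tau^2=rt_-$ and $\nu^2=1-\tau^2$. There are an integer $k$ and laws $\PP_S$ of $(X,\eps)$, indexed by the sets $S\subseteq A^c$ of size $k$, with the following properties. Write $D=\tau\nu k^{-1/2}\sum_{j\in S}X_j$.
\begin{itemize}
\item[(i)] Under $\PP_S$, the conditional law of $t_n\sqrt n\,v+\eps$ given $X$ is $\mathcal N(D,\nu^2\Id)$. Moreover, $D=t_n\sqrt n\,v+\tau^2\eps+\tau\nu Z$, where $\eps$ and $Z$ are independent standard Gaussian vectors.
\item[(ii)] For any non-random $b\in\RR^A$, whp under $\PP_S$, every vector that equals $b$ on $A$, is positive on $S$ and vanishes elsewhere is strictly minimal.
\item[(iii)] The total variation distance between the average of the $\PP_S$ and the law $\PP$ of (A~I) tends to zero.
\end{itemize}
\end{lemma}

\emph{Proof:} {\bf Parameters.} We have $\tau^2\le1/2\le\nu^2$. We first show that some constant $\rho>r$ satisfies
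\begin{equation}\label{eq:star} (t\rho/\tau)^2+\max_{|\zeta|\le s}\big\{(\tau\rho+\nu\zeta)^2+2(\vartheta-\zeta^2)\big\}<1.\end{equation}
By continuity it suffices to check this at $\rho=r$. The first term is then less than $\tau^2$, so we need the maximum to be at most $\nu^2$. If $\vartheta\le1/9$, then $\tau^2=(1-s)/2$, $r=2\tau\nu$ and $\tau r+\nu s=\nu$. The function in braces is concave, with derivative $2\nu^2-4s=1-3s\ge0$ at $\zeta=s$. Its maximum is therefore $\nu^2$. If $\vartheta>1/9$, then $1+\tau^2=\sqrt2r$, and the maximum over all real $\zeta$ is $2\tau^2r^2/(1+\tau^2)+2\vartheta=\nu^2$.

With this $\rho$, set
\[ k=\Big\lfloor\frac{n}{(\nu\rho L)^2}\Big\rfloor,\qquad c=\frac{\tau}{\nu\sqrt k},\qquad m=\frac{t_n\sqrt n}{\tau\nu\sqrt k},\qquad\lambda=\tau\rho L.\]
Then $k\to\infty$, $k=o(n)$ and $k=p^{\vartheta+o(1)}$. Also $c\sqrt n=\lambda+o(L)$ and $m\le(t\rho/\tau+o(1))L$.

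{\bf Construction and proof of (i).} Under $\PP_S^0$, let $X_j=mv+c\eps+Z_j$ for $j\in S$. Here $\eps$, the $Z_j$ and the columns outside $A\cup S$ are independent standard Gaussian vectors. Since $1+kc^2=\nu^{-2}$, the law of $\eps$ given $X$ is $\mathcal N(\nu^2c\sum_{j\in S}(X_j-mv),\nu^2\Id)$. Thus (i) holds under $\PP^0_S$, with $Z=k^{-1/2}\sum_{j\in S}Z_j$.

Let a tilde denote projection orthogonal to $v$, and define
\[ U=\sum_{j\in S}\tilde X_j,\qquad g_j=v^TX_j,\qquad d_j=\frac{U^TX_j}{\|U\|},\qquad y_j=\frac{\tilde\eps^TX_j}{\|\tilde\eps\|}.\]
Bars denote averages over $S$, so that $\bar d=\|U\|/k$. Let $\PP_S$ have density
\[ \psi_S=L^{2(k-1)}\exp\Big(-\frac{L^2-1}{2}\sum_{j\in S}\big[(g_j-\bar g)^2+(d_j-\bar d)^2\big]\Big)\]
with respect to $\PP^0_S$. Under $\PP^0_S$ the centred columns $X_j-\bar X$ are independent of $(\bar X,\eps)$. Given $(\bar X,\eps)$, the vectors $(g_j-\bar g)_{j\in S}$ and $(d_j-\bar d)_{j\in S}$ are independent and standard Gaussian in a space of dimension $k-1$. So $\PP_S$ is a probability measure, and it is obtained from $\PP^0_S$ by dividing these two vectors by $L$.

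This operation leaves $(\bar X,\eps)$ unchanged, and whp it moves $X_S$ by a matrix of norm $O(\sqrt k)=o(\sqrt n)$. As $\psi_S$ depends on $X$ only, the law of $\eps$ given $X$ is also unchanged. This proves (i).

{\bf A typical event.} Let $V$ have columns $\tilde X_j-c\tilde\eps$ for $j\in S$. Let $\mathcal E_S$ be the event that $|v^T\eps|\le\delta_n\sqrt n$, that the Gram matrix of $[\tilde\eps,V]$ is within $\delta_nn$ of $n\Id$, and that
\begin{equation}\label{eq:box} |g_j-m|\le\delta_nL,\qquad|y_j-\lambda|\le(\nu s+\delta_n)L\end{equation}
for all $j\in S$. We claim that $\PP_S(\mathcal E_S)\to1$ if $\delta_n\to0$ slowly enough.

The Gram condition follows from (F1) and the bound on the change in $X_S$. Since $U=kc\tilde\eps+V\mathbf 1$, it implies
\begin{equation}\label{eq:U} \|U\|=(1+o(1))U_0,\quad\mbox{where } U_0:=\sqrt{nk}/\nu=(1+o(1))k\rho L.\end{equation}
It also implies that the cosine of the angle between $U$ and $\tilde\eps$ is $\tau+o(1)$. Hence $\bar y=\lambda+o(L)$, and clearly $\bar g=m+o(L)$ whp. Given $(\bar X,\eps)$, the variables $g_j-\bar g$ and $y_j-\bar y$ are centred Gaussian, with variances at most $L^{-2}$ and $1-\tau^2+o(1)$. As $\sqrt{2\log k}=(s+o(1))L$, the claim follows.

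{\bf Proof of (ii).} Whp $\|X_S\|=O(\sqrt n)$. By (F1) applied to $Q[\tilde\eps,V]$, and the bound on the change in $X_S$, the smallest singular value of $QX_S$ is at least $(1-o(1))\sqrt n$. In particular $X_{A\cup S}$ has full column rank.

Let $u_1=U/(\bar d\|U\|)$. Then $L\|u_1\|=1/\rho+o(1)$ and $\|X_S^Tu_1-\mathbf 1\|=o(\sqrt n/L)$. The direction of $U$ is uniform in $v^\perp$, so $\|Pu_1\|=o(1/L)$. The vector $u_2=Qu_1+u_b$ therefore satisfies
\[ X_A^Tu_2=\sign(b),\qquad\|u_2-u_1\|=o(1/L),\qquad\|X_S^Tu_2-\mathbf 1\|=o(\sqrt n/L).\]
Adding a vector of norm $o(1/L)$ from $\spn(QX_S)$ gives $u$ with $X_A^Tu=\sign(b)$ and $X_S^Tu=\mathbf 1$. Now apply Lemma~\ref{lem:cert} with $B=A\cup S$.

{\bf Proof of (iii).} With $\mu=mv+c\eps$, the likelihood ratio is
\[ \mathcal L_S=\frac{d\PP_S}{d\PP}=\psi_S\prod_{j\in S}\exp\big(\mu^TX_j-\|\mu\|^2/2\big).\]
For $I\subseteq S$ of size $\ell$, let
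\begin{equation}\label{eq:F} F_I:=\EE[\mathcal L_S1_{\mathcal E_S}\mid\eps,X_I]=\EE^0_S[\psi_S1_{\mathcal E_S}\mid\eps,X_I]\prod_{j\in I}\exp\big(\mu^TX_j-\|\mu\|^2/2\big).\end{equation}
We have $F_\emptyset\le1$, because $\eps$ has the same law under $\PP$ and $\PP_S$. Let $\ell\ge1$. We may assume that $(\eps,X_I)$ satisfies the conditions that $\mathcal E_S$ places on it, since $F_I=0$ otherwise. The error terms below are then non-random and uniform in $\ell$. For $j\in I$,
\begin{equation}\label{eq:lr} \mu^TX_j-\|\mu\|^2/2=\tfrac12\big\{m^2+y_j^2-(y_j-\lambda)^2\big\}+o(L^2).\end{equation}

To bound the first factor in~(\ref{eq:F}), retain from $\mathcal E_S$ only its consequence~(\ref{eq:U}), and condition also on $\bar X$. In $\psi_S$, the sums of squares over $S\setminus I$ can only decrease if we centre them at their own means. They then become independent $\chi^2$-variables with $(k-\ell-1)_+$ degrees of freedom each. Integrating them out gives
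\[ \EE_S^0[\psi_S\mid\eps,X_I,\bar X]\le L^{2\ell}\exp\Big(-\frac{L^2-1}{2}\sum_{j\in I}(d_j-\bar d)^2\Big).\]
For $j\in I$ put $a_j=\tau(y_j-\lambda)/\nu^2=O(L)$. Write $\Sigma=\sum_{j\in I}a_j$ and $W=\tilde X_Ia=c\Sigma\tilde\eps+V_Ia$. Apply the inequality $-\frac12(L^2-1)x^2\le-a'x+a'^2/(2L^2-2)$ with $x=d_j-\bar d$ and $a'=a_j\|U\|/U_0$. Under~(\ref{eq:U}), the last display is then at most
\begin{equation}\label{eq:lin} \exp\big(-W^TU/U_0+\rho L\Sigma+o(\ell L^2)\big).\end{equation}

Under $\PP_S^0$ and given $(\eps,X_I)$, the vector $U$ is Gaussian in $v^\perp$, with mean $kc\tilde\eps+V_I\mathbf 1$ and covariance $(k-\ell)\Id$. The Gram condition and $c^2\le1/k$ give
\begin{align*}
kc\,W^T\tilde\eps/U_0&=\tau\textstyle\sum_{j\in I}a_jy_j+o(\ell L^2),\\
W^TV_I\mathbf 1/U_0&=\{n\Sigma+o(n\ell L)\}/U_0=\nu^2\rho L\Sigma+o(\ell L^2),\\
(k-\ell)\|W\|^2/U_0^2&\le(1+o(1))\,\nu^2(1-\ell/k)(1+\ell/k)\|a\|^2\le\nu^2\|a\|^2+o(\ell L^2).
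\end{align*}
Since $(1-\nu^2)\rho L=\tau\lambda$, the logarithm of the conditional expectation of~(\ref{eq:lin}) is at most
\[ -\tau\sum_{j\in I}a_j(y_j-\lambda)+\frac{\nu^2}2\|a\|^2+o(\ell L^2)=-\frac{\tau^2}{2\nu^2}\sum_{j\in I}(y_j-\lambda)^2+o(\ell L^2).\]
Together with~(\ref{eq:lr}) this yields $F_I\le\prod_{j\in I}\phi(g_j,y_j)$, where $\phi$ vanishes outside the box~(\ref{eq:box}) and inside it
\[ \phi(g,y)=\exp\Big(\frac{m^2+y^2}2-\frac{(y-\lambda)^2}{2\nu^2}+o(L^2)\Big).\]

Under $\PP$ the pairs $(g_j,y_j)$ are independent standard bivariate normal. Substituting $y=(\tau\rho+\nu\zeta)L$ and using $e^{L^2/2}=p$, we find that $\chi:=\EE\phi(g_j,y_j)^2$ satisfies
\[ \frac{\log\chi}{\log p}\le(t\rho/\tau)^2+\max_{|\zeta|\le s}\{(\tau\rho+\nu\zeta)^2-2\zeta^2\}+o(1).\]
By~(\ref{eq:star}), $k^2\chi/p\to0$.

Let $\mathcal L$ be the average of $\mathcal L_S1_{\mathcal E_S}$ over $S$, so that $\EE\mathcal L\to1$. The terms for $S$ and $S'$ are independent given $(\eps,X_{S\cap S'})$, so their product has expectation at most $\chi^{|S\cap S'|}$. For independent uniform sets, $|S\cap S'|=\ell$ has probability at most $(2k^2/p)^\ell$. Hence
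\[ \EE\mathcal L^2\le\sum_{\ell\ge0}(2k^2\chi/p)^\ell\to1,\]
and $\EE|\mathcal L-1|\to0$. The truncation removed mass $o(1)$, which proves (iii). \hfill$\square$

\subsection{Proof of Theorem~\ref{th:upper}}
We may assume $\Lambda_G(t)>0$. The convex set $\{X_Ab:\|b_G\|_1<\Lambda_G(t)\}$ is then disjoint from the ball of radius $t\sqrt n$ around $X\beta^*$. So there is a non-random unit vector $v\in\spn(X_A)$ with $v^TX_A(\beta_A^*-b)\ge t\sqrt n$ whenever $\|b_G\|_1<\Lambda_G(t)$. Write $\Gamma=X_{A^c}$, and for a candidate $\beta$ put
\[ h=X_A(\beta^*_A-\beta_A),\qquad\gamma=\beta_{A^c},\qquad e=Q\Gamma\gamma,\qquad x=v^Th/\sqrt n.\]
It suffices to show that whp
\[ (\mathit I):\ \sup_{\beta\in\bar{\mathcal C}}x\le1+o(1),\qquad(\mathit{II}):\ \sup_{\beta\in\mathcal C}x\le t_++o(1).\]
All estimates below hold whp and uniformly in $\beta$.

{\bf Proof of (I).} We have $\bar\sigma=O(1)$ and $\|\eps\|=(1+o(1))\sqrt n$, and $\varphi_X\ge\sqrt p/2$ by (F1). Both $\|X^T\eps\|_\infty$ and, by~(\ref{C1}), $\|X^TR\|_\infty$ are $O(\sqrt nL)$. By~(\ref{eq:A}), $P\eps$ and $PR$ have norm $o(\sqrt n)$. The identity $h+\eps=\Gamma\gamma+R$ thus gives
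\begin{equation}\label{eq:split} \|P\Gamma\gamma-h\|=o(\sqrt n),\qquad Q\eps=e+QR.\end{equation}

Let $M=\|e\|+L\|\gamma\|_1$. Lemma~\ref{lem:gauss}(ii) gives $\|h\|\le CM+o(\sqrt n)$, and so $L\|\beta_A-\beta_A^*\|_1=o(M+\sqrt n)$. Lemma~\ref{lem:gauss}(i), applied to $\eps$, gives $L\|\hat\beta\|_1\le L\|\beta^*\|_1+(1/r+o(1))\sqrt n$. The last term in~(\ref{C2}) is $O(1)$ and $L=o(\sqrt n)$. Hence
\begin{equation}\label{eq:budget} L\|\gamma\|_1\le\sqrt n/r+o(M+\sqrt n).\end{equation}
Furthermore,
\[ \|e\|^2\le\|X(\beta-\beta^*)\|^2=(\beta-\beta^*)^TX^T(\eps-R)\le C\sqrt n(M+\sqrt n).\]
These two bounds force $M=O(\sqrt n)$. Consequently $\|\gamma\|=O(1)$, and $h$, $\Gamma\gamma$ and $X\beta$ have norm $O(\sqrt n)$. Lemma~\ref{lem:gauss}(iii) with $w=v$, together with~(\ref{eq:split}) and~(\ref{eq:budget}), now gives $(\mathit I)$.

{\bf Proof of (II).} Let $\beta\in\mathcal C$ with $x\ge0$. In this proof put $\tau=\|e\|/\sqrt n$ and $\nu=\|R\|/\sqrt n$. We can write $\Gamma\gamma=X_Aa+e$, where $L\|a\|_1=o(\sqrt n)$ by~(\ref{eq:A}). Representing $e$ by Lemma~\ref{lem:gauss}(i) gives a second representation of $X\beta$. Since $\beta$ is minimal,
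\begin{equation}\label{eq:budget2} L\|\gamma\|_1\le(\tau/r+o(1))\sqrt n.\end{equation}
By~(\ref{C3}), $e^TR=R^TX\beta-(PR)^TX\beta=o(n)$. With~(\ref{eq:split}) we get $\tau^2+\nu^2=1+o(1)$ and $e^T\eps=(\tau^2+o(1))n$.

We claim that for each fixed $\omega\in[0,\pi/2]$ and $\kappa\in[0,s/r]$,
\begin{equation}\label{eq:key} x\cos\omega+\tau(\tau+\kappa\nu)\sin\omega\le\tau\sqrt{1+\kappa^2}+o(1).\end{equation}
The vector $w=v\cos\omega+Q\eps\,\sin\omega/\sqrt n$ is independent of $\Gamma$ and has norm $1+o(1)$. It satisfies
\begin{equation}\label{eq:w} w^T\Gamma\gamma=(x\cos\omega+\tau^2\sin\omega+o(1))\sqrt n.\end{equation}
For $\kappa=0$, the claim follows from Lemma~\ref{lem:gauss}(iii) and~(\ref{eq:budget2}). By continuity, it remains to treat $\vartheta>0$ and $\zeta:=\kappa r\in(0,s)$.

Consider
\[ w_0=w-R\sin\omega/\sqrt n=v\cos\omega+(e-PR)\sin\omega/\sqrt n.\]
This vector lies in $\spn(X_A,X\beta)$, satisfies~(\ref{eq:w}) in place of $w$, and has $\|\Gamma^Tw_0\|_\infty=O(L)$. Fix $\delta>0$ so small that $\iota:=\vartheta-\zeta^2-r\delta>0$. Set
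\[ \xi=\sqrt{r^2+\zeta^2}-\nu\zeta\sin\omega+2\delta>0,\qquad H=\{(j,\varsigma):j\notin A,\ \varsigma X_j^Tw_0>\xi L\}\in\mathcal H_{|A|}(\beta).\]
If $|H|\ge k_0$, then~(\ref{C4}) and Lemma~\ref{lem:cap} produce at least $p^\iota$ indices $j\notin A$ with
\[ |X_j^Tw|\ge\xi L+\nu(\zeta-o(1))L\sin\omega\ge\big(\sqrt{r^2+\zeta^2}+\delta\big)L.\]
The number of indices $j\notin A$ that reach the last level does not depend on $\beta$. Its expectation given $\eps$ is at most $p^{\vartheta-\zeta^2-2r\delta+o(1)}=o(p^\iota)$. So whp $|H|<k_0$ for all $\beta\in\mathcal C$, and
\[ w_0^T\Gamma\gamma\le\xi L\|\gamma\|_1+CL\sqrt{k_0}\,\|\gamma\|\le(\xi\tau/r+o(1))\sqrt n.\]
Letting $\delta\downarrow0$ proves~(\ref{eq:key}).

Since $x$, $\tau$ and $\nu$ are bounded, a finite net shows that~(\ref{eq:key}) holds for all $\omega$ and $\kappa$ simultaneously. Maximising over $\omega$ gives
\[ x^2\le\tau^2\{1+\kappa^2-(\tau+\kappa\nu)^2\}+o(1)=\tau^2(\nu-\kappa\tau)^2+o(1).\]
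Minimising over $\kappa$ gives $x\le(\tau\nu-\tau^2s/r)_++o(1)$. The maximum of the quadratic form $\tau\nu-\tau^2s/r$ on the unit circle is $(1-s)/(2r)=t_+$. This proves $(\mathit{II})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lower}}
Let $b$ attain $\Lambda_G(t)$, and write $X_A(\beta_A^*-b)=t_n\sqrt n\,v$ with $0\le t_n\le t$ and a unit vector $v\in\spn(X_A)$. Apply Lemma~\ref{lem:plant}. Let $\beta^S$ equal $b$ on $A$, $\tau\nu/\sqrt k$ on $S$, and zero elsewhere.

By part (i), under $\PP_S$ and given $X$, the response $Y=X\beta^*+\eps$ has law $\mathcal N(X\beta^S,\nu^2\Id)$, where $\nu\in[1/\sqrt2,1]$. Also $\|\beta^S_G\|_1=\Lambda_G(t)$. Coverage and part (ii) give
\[ \PP_S\big(\tilde T_G>\Lambda_G(t)\big)\le\alpha+\PP_S(X\notin\mathcal D_n)+o(1),\]
where the last term does not depend on $S$, by symmetry. Average over $S$ and use part (iii). \hfill$\square$

\subsection{Proof of Theorem~\ref{th:orig}}
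Define $b$, $t_n$ and $v$ as in the previous proof, and let $\tau^2=(1-s)/2$. Since $t_\circ=t_++(t_+^2+\tau^2)^{1/2}$, there is $t_1\in(0,t_+)$ with $t<t_1+(t_1^2+\tau^2)^{1/2}$. Apply Lemma~\ref{lem:plant} with $t_1$ in place of both $t_n$ and $t$. By part (i), whp under $\PP_S$,
\[ \min_{a>0}\frac1n\|Y-X_Ab-aD\|^2=1+t_n^2-\frac{(t_1t_n+\tau^2)^2}{t_1^2+\tau^2}+o(1)\le(1-\delta)^2\]
for a constant $\delta\in(0,1)$. By parts (ii) and (iii), whp under $\PP$ there is a strictly minimal $\beta$ with $\beta_A=b$ and $\|X\beta-Y\|\le(1-\delta)\sqrt n$. Choose it as a function of the data.

For a fixed vector $\eta$, the probability that $\eta\in N_\alpha$ is a non-increasing function $\pi$ of $\|\eta\|$, and $\EE\pi(\|\eps\|)\ge1-\alpha$. Hence $\pi((1-\delta)\sqrt n)\ge1-\alpha-o(1)$. As $N_\alpha$ is independent of the data, $X\beta-Y\in N_\alpha$ with probability at least $1-\alpha-o(1)$. On this event $T_G^\circ\le\|b_G\|_1=\Lambda_G(t)$. \hfill$\square$

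\end{document}
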